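\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fp}{\mathfrak{p}}

\begin{document}

\title{Number-Field Coded Computing: Asymptotically Optimal Finite-Field Load for Private Polynomial Evaluation on Real Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the evaluation of a degree-$D$ polynomial with integer coefficients on $M$ real inputs, to $b$ bits of accuracy, by workers that compute over finite fields. The inputs must be perfectly private against $T$ colluding workers, and $A$ workers may return false results. The standard solution quantizes the inputs and applies Lagrange Coded Computing (LCC). It pays for the degree twice: the field needs about $Db$ bits to avoid overflow, and the recovery threshold is $D(M+T-1)+2A+1$. We propose Number-Field Coded Computing (NFCC) codes, which store the inputs in the real embeddings of algebraic integers and hand residues modulo prime ideals to the workers. With one evaluation per worker, over fields of $Db$ bits plus a term independent of $b$, the recovery threshold drops to $M+DT+2A$. The codes also reproduce the computation--communication tradeoff of Generalized LCC with fields of about $b$ bits in place of $Db$. We then prove a converse for all protocols, with arbitrary nonlinear encoders and decoders, that access the polynomial only through evaluations over finite fields. For fixed system parameters and $b\to\infty$, the least total field size per worker at recovery threshold $K>DT+2A$ is $(1+o(1))DMb/(K-DT-2A)$ bits. This holds when the number of variables and the allowed coefficient length are at least a constant times $b^{2/3}$, and the coefficient length is $o(b)$.
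\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{master} node that outsources a computation to many workers has to cope with slow workers, with workers that lie, and with workers that pool their data to learn the input. Coded computing handles all three by sending the workers redundant, randomized encodings of the input. For evaluating a polynomial $\phi$ of degree $D$ on inputs $X_1,\ldots,X_M$, the reference construction is Lagrange Coded Computing (LCC) \cite{LCC}. Against $T$ colluding and $A$ adversarial workers, its \emph{recovery threshold}, the number of responses the master must collect, is
\begin{equation}\label{eq:LCC}
K_{\rm LCC}=D(M+T-1)+2A+1 .
\end{equation}
Zhu, Tang, Li and Chang \cite{GLCC} lowered this threshold with Generalized LCC (GLCC) codes, at the price of several evaluations per worker.

These codes work over a finite field, while their applications in machine learning have real data \cite{GLCC,CPML,COPML}. The data are therefore quantized. A degree-$D$ polynomial of $b$-bit integers has about $Db$ bits, and the field must be that large to avoid overflow. So the degree multiplies both the number of evaluations and the size of each one. Zhu \emph{et al.} attribute the accuracy loss in their experiments to the limit that overflow places on precision. They leave open how to raise the precision without losing computational efficiency, and also how to carry GLCC over to real-valued data.

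This paper determines how much finite-field computation a real-valued task needs at high precision. It makes two contributions.

The first is a family of Number-Field Coded Computing (NFCC) codes (Theorem~\ref{thm:ach}). They are perfectly private, and each worker still just evaluates $\phi$ over a prime field. For integer polynomials and $b$-bit accuracy, one evaluation per worker over a field of $Db+\Delta+1$ bits gives
\begin{equation}\label{eq:new}
K=M+DT+2A ,
\end{equation}
where $\Delta$ is explicit and independent of $b$. Thus the degree no longer multiplies the batch size. GLCC reaches \eqref{eq:new} with one response symbol only by making $M$ evaluations per worker. The construction has three ingredients: 1) the inputs are placed at the \emph{real embeddings} of a number field, and the workers at its \emph{prime ideals}; 2) the privacy noise occupies the low-order digits, where it acts as rounding error; 3) the interference elimination of GLCC is performed approximately, by algebraic integers that are small at prescribed embeddings.

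The second is a converse (Theorem~\ref{thm:conv}). Let $w$ be the total number of bits in the fields over which one worker evaluates $\phi$. For fixed system parameters, and polynomials with enough variables and long enough coefficients, every protocol with $w=O(b)$ that uses $\phi$ only through such evaluations satisfies
\[
(K-DT-2A)\,w\ \ge\ DMb-O(b^{2/3}).
\]
The encoder and decoder may be nonlinear, and the fields may be arbitrary and chosen at random. NFCC codes match the leading term when the coefficients have $o(b)$ bits. So in this model one factor of $D$ is unavoidable, even with no privacy and no stragglers, and the second factor is not needed.

\noindent\textbf{Related Work:}
The threshold \eqref{eq:LCC} is optimal for exact evaluation with linear encoders over one field, in the sense of \cite{LCC}. Our codes are nonlinear and return $b$-bit approximations, so there is no conflict. Grouping and interference elimination are taken from GLCC \cite{GLCC} and from cross subspace alignment \cite{CSA}. Analog LCC \cite{ALCC}, Berrut codes \cite{BACC} and differentially private multiplication \cite{HC} compute directly over the real or complex numbers, without perfect privacy. For matrix products with bounded entries, \cite{TKR} lowers the threshold by using more numerical precision.

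The arithmetic tools have a long history. Redundant residues give fault-tolerant integer arithmetic \cite{WH,GRS}, and for $M=1$ and $T=0$ our codes are essentially this method. Codes over number fields are due to Lenstra \cite{Lenstra} and Guruswami \cite{Gur}. Secret sharing by Chinese remaindering goes back to \cite{AB}, and its multiplicative property is used for multiparty computation in \cite{GJMW}, with secrets in a finite field. Packing real numbers in the embeddings of an algebraic integer, with noise in the low-order digits, is the idea of the CKKS encryption scheme \cite{CKKS}, whose security is computational. To our knowledge these tools have not been used before to lower the threshold of private coded computing. In the converse, splitting $DT$ workers into $D$ coalitions follows \cite{BIW,LCC}. The argument that produces the term $DMb$ appears to be new.

Section~\ref{sec:model} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:codes} constructs the codes, Section~\ref{sec:conv} proves the converse, and Section~\ref{sec:end} concludes.

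\subsubsection*{Notation}
We write $[n]=\{1,\ldots,n\}$. Logarithms are to base $2$, and $\|\cdot\|$ is the maximum norm. The norm of an algebraic number or an ideal is $\Nm(\cdot)$.

\section{Problem Formulation}\label{sec:model}
A master holds a dataset $X=(X_1,\ldots,X_M)$ with $X_m\in[-1,1]^U$ and is assisted by $N$ workers. For $D\ge1$ and $H\ge1$, let $\cP$ be the set of polynomials in $\Z[x_1,\ldots,x_U]$ of total degree at most $D$ whose coefficients have absolute values summing to at most $H$. Then $|\phi(X_m)|\le H$ for all $\phi\in\cP$. We treat scalar outputs. A polynomial map is handled coordinate by coordinate, with the same encoded data.

A protocol has three phases.
\begin{itemize}
\item \textbf{Sharing:} By any randomized rule applied to $X$, the master sends worker $n$ a list $\widetilde X_n$ of \emph{points}. Each point $P$ consists of a finite field $\F_P$ and a vector in $\F_P^U$.
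\item \textbf{Computation:} Worker $n$ computes $\phi(P)\in\F_P$ for all its points. Its response $\widetilde Y_n$ is a function of these values and of $\widetilde X_n$.
\item \textbf{Reconstruction:} From any $K\le N$ responses, of which at most $A$ are altered arbitrarily, the master computes estimates $\widehat Y_1,\ldots,\widehat Y_M$. It may use $X$ and its own randomness.
\end{itemize}
The encoder and decoder do not depend on $\phi$. Without a restriction of this kind the master could evaluate $\phi$ by itself. Quantized LCC and GLCC are protocols in this sense. There are two requirements.
\begin{itemize}
\item \textbf{Privacy Constraint:} For every set $\cT$ of at most $T$ workers, the distribution of $\widetilde X_\cT=(\widetilde X_n)_{n\in\cT}$ does not depend on $X$.
\item \textbf{Correctness Constraint:} For a given positive integer $b$, every $\phi\in\cP$, every $X$ and every outcome of the randomness,
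\begin{equation}\label{eq:acc}
|\widehat Y_m-\phi(X_m)|\le 2^{-b}H,\qquad m\in[M].
\end{equation}
\end{itemize}
Performance is measured by three quantities.
\begin{enumerate}
\item The \emph{recovery threshold} $K$.
\item The \emph{load} $w$, an upper bound on $\sum_{P\in\widetilde X_n}\log|\F_P|$ for every worker. It measures the arithmetic done by a worker. When the fields are public, the upload is $wU$ bits per worker.
\item The \emph{download} $d$. For each list $\widetilde X_n$, the response takes at most $2^d$ values.
\end{enumerate}

\section{Main Results and Discussions}\label{sec:main}

\begin{Theorem}\label{thm:ach}
Let $G,L$ be positive integers with $G\mid M$, and let $\ell$ be the least prime congruent to $1$ modulo $2M$. Let $q>NL$ be such that $[q,2q]$ contains at least $NL/M$ primes congruent to $1$ modulo $\ell$. Put $\gamma=1+(D-1)/G$ and
\[
\Delta=\log H+(D+1)\log\!\Big(48\ell^2DGNL\tbinom NT\Big)+\frac{DTL}{M}.
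\]
The recovery threshold
\begin{equation}\label{eq:K}
K=DT+2A+\left\lceil\frac{M(\gamma b+\Delta)}{L\log q}\right\rceil
\end{equation}
is achievable whenever it is at most $N$. Each worker evaluates $\phi$ at $GL$ points, over prime fields with sizes in $[q,2q]$, and returns $L$ field elements. In particular,
\[
w=GL\log(2q),\qquad d=L\log(2q).
\]
\end{Theorem}

The condition on $q$ holds for all large $q$, by the prime number theorem for arithmetic progressions. Linnik's theorem gives $\log\ell=O(\log 2M)$. See \cite{IK} for both facts.

\begin{Theorem}\label{thm:conv}
Fix $N,M,D$ and $c>0$. There are constants $C$ and $b_0$ such that, if $b\ge b_0$, $U\ge Cb^{2/3}$ and $\log H\ge Cb^{2/3}$, then every protocol with $w\le cb$ satisfies
\begin{align}
(K-DT-2A)\,w&\ge DMb-Cb^{2/3},\label{eq:convw}\\
(K-DT-2A)\,d&\ge Mb-Cb^{2/3}.\label{eq:convd}
\end{align}
\end{Theorem}

The two theorems are proved in Sections~\ref{sec:codes} and~\ref{sec:conv}.

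\begin{Corollary}\label{cor}
Fix $N,M,D,T,A$ and $K$ with $DT+2A<K\le N$, and let $C$ be the constant of Theorem~\ref{thm:conv} for $c=2DM$. Let $b\to\infty$ with $U\ge Cb^{2/3}$ and $Cb^{2/3}\le\log H=o(b)$. The least load of a protocol with recovery threshold $K$ is
\[
w^*=(1+o(1))\,\frac{DMb}{K-DT-2A}.
\]
\end{Corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:ach} with $G=L=1$ and $\log q=M(Db+\Delta)/(K-DT-2A)$, noting that $\Delta=o(b)$. For the lower bound, a protocol either has $w>2DMb$ or satisfies \eqref{eq:convw}.
\end{proof}

\begin{Remark}\label{rem:compare}
With the same parameters $G$ and $L$, the threshold of GLCC \cite[Theorem 1]{GLCC} can be written as
\[
DT+2A+\big\lceil(\gamma M-D+1)/L\big\rceil ,
\]
and $G=L=1$ gives LCC. Quantizing with step $2^{-b}$ and excluding overflow for all $\phi\in\cP$ requires $\log q>Db$. NFCC codes reach the threshold $DT+2A+\lceil\gamma M/L\rceil$ already with $\log q=b+\Delta$. If instead $\log q\ge D(b+\Delta)$, they reach
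\[
DT+2A+\big\lceil\gamma M/(DL)\big\rceil .
\]
For $G=L=1$, the choice $\log q=Db+\Delta$ gives \eqref{eq:new}.
\end{Remark}

\begin{Remark}
The experiments in \cite{GLCC} have $N=50$, $M=5$, $D=7$, $T=1$ and $A=0$, so LCC has threshold $36$. Take $b=32$ and $H=2^{16}$, for which LCC needs more than $240$ bits. With $G=L=1$ we have $\Delta<231$. Theorem~\ref{thm:ach} gives $K=17$ with $240$-bit primes, and $K=12$ once $\log q\ge455$. The experiments themselves use fields of at most $30$ bits. At that size $\Delta$ is too large for Theorem~\ref{thm:ach} to give an improvement.
\end{Remark}

\begin{Remark}
In the regime of Corollary~\ref{cor}, write $\kappa=K-DT-2A$. For each $G\mid M$, Theorem~\ref{thm:ach} with $L=1$ achieves
\[
w\sim(G+D-1)\frac{Mb}{\kappa},\qquad d\sim\Big(1+\frac{D-1}{G}\Big)\frac{Mb}{\kappa}.
\]
Thus $G=1$ meets \eqref{eq:convw}, and large $G$ approaches \eqref{eq:convd}. If $D\mid M$, then $G=D$ is within a factor $2-1/D$ of both bounds at once.
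\end{Remark}

\begin{Remark}
Theorem~\ref{thm:ach} also covers real coefficients. Suppose $\phi$ has $J$ monomials and its coefficients have absolute sum at most $1$. Round the coefficients of $2^{b+1}J\phi$, and apply the theorem with accuracy $b+2$ and $H=2^{b+2}J$. After rescaling, the error is at most $2^{-b}$. This adds about $b$ to $\Delta$.
\end{Remark}

\section{Number-Field Coded Computing Codes}\label{sec:codes}

\subsection{Illustrative Example}
This subsection only explains the idea, and it ignores constant factors. Let $M=2$, $T=1$, $A=0$ and $\phi(x)=x^D$. All fields have size $q\approx2^{Db}$.

\noindent\textbf{LCC Codes:} The master passes a quadratic polynomial through the two quantized inputs and one noise symbol. Its $D$-th power has degree $2D$, so $K=2D+1$.

\noindent\textbf{NFCC Codes:} The master chooses integers $\alpha,\beta$ with
\[
\alpha+\beta\sqrt2\approx SX_1,\qquad \alpha-\beta\sqrt2\approx SX_2,
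\]
where $S$ is a large scale. Worker $n$ has a prime $p_n\approx q$ and a square root $\omega_n$ of $2$ modulo $p_n$. It receives $(\alpha+\beta\omega_n)\bmod p_n$. To hide this residue, the master perturbs $\alpha$ and $\beta$ at random by about $\sqrt q$ each. Accuracy $2^{-b}$ then calls for $S\approx2^b\sqrt q$.

The responses are residues of $h=(\alpha+\beta\sqrt2)^D\in\Z[\sqrt2]$. The two conjugates of $h$ are close to $S^DX_1^D$ and $S^DX_2^D$, so they contain the answers. An element of this size has norm at most about $S^{2D}\approx q^{D+2}$. Hence $K=D+2$ residues determine $h$.

The reason for the gain is that $\pm\sqrt2$ and all the $\omega_n$ are roots of the same polynomial $x^2-2$. Reducing modulo this polynomial keeps the degree from growing. Only the coefficients grow, and the overflow margin already pays for that.

\subsection{General Description of NFCC Codes}
We use standard facts on number fields \cite{Neu}. Let $\zeta$ be a primitive $\ell$-th root of unity, let $F$ be the subfield of $\mathbb{Q}(\zeta)$ of degree $M$, and let $R$ be its ring of integers. The subgroup of $(\Z/\ell\Z)^\times$ that fixes $F$ has even order $(\ell-1)/M$, so it contains $-1$. Hence $F$ has $M$ real embeddings $\sigma_1,\ldots,\sigma_M$, and $\sigma=(\sigma_1,\ldots,\sigma_M)$ maps $R$ to a lattice in $\R^M$. Put $\rho=\ell^2$.

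\begin{Lemma}\label{lem:round}
Let $I$ be a nonzero ideal of $R$, and let $r_1,\ldots,r_M>0$ satisfy $\prod_m r_m\ge\rho^M\Nm(I)$. For every $y\in\R^M$ there is $a\in I$ with $|\sigma_m(a)-y_m|\le r_m$ for all $m$.
\end{Lemma}
\begin{proof}
Sum the powers of $\zeta$ over each of the $M$ cosets of the subgroup above. These sums are linearly independent elements of $R$, and their conjugates have absolute value at most $(\ell-1)/M$. Rounding coordinates in this basis shows that every point of $\R^M$ is within distance $\ell/2$ of $\sigma(R)$. So $\sigma(R)$ has covolume at most $\ell^M$, and $\sigma(I)$ has covolume at most $\ell^M\Nm(I)$.

By Minkowski's theorem, some nonzero $a'\in I$ has $|\sigma_m(a')|\le r_m/\ell$ for all $m$. Choose $a''\in R$ with $|\sigma_m(a'')-y_m/\sigma_m(a')|\le\ell/2$ for all $m$, and take $a=a'a''$.
\end{proof}

A prime $p\equiv1\pmod\ell$ splits in $R$ into $M$ prime ideals with residue field $\F_p$. We may therefore fix distinct prime ideals $\fp_{n,j}$, for $n\in[N]$ and $j\in[L]$, whose residue fields are prime fields with sizes in $[q,2q]$. Set
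\begin{gather*}
t=b+\lceil\log(DG)\rceil+3,\\
\tau=3\rho NL\tbinom NT(2q)^{TL/M},\qquad S=2^t\tau .
\end{gather*}
Divide $[M]$ into groups $\cG_1,\ldots,\cG_G$ of equal size. Let $\delta_{g,m}$ be $1$ if $m\in\cG_g$ and $0$ otherwise.

\subsubsection*{Noise}
For a set $\cT$ of $T$ workers, let $I_\cT$ be the product of their $TL$ prime ideals. Then $\Nm(I_\cT)\le(2q)^{TL}$. By Lemma~\ref{lem:round}, every class of $R/I_\cT$ has a representative $z$ with $\|\sigma(z)\|\le\rho(2q)^{TL/M}$. Fix one for each class. Let $Z_\cT$ be uniform on these representatives, independently for different $\cT$, and put
\[
Z=\sum_{|\cT|=T}Z_\cT .
\]
Then $\|\sigma(Z)\|\le\tau/3$. Moreover, $Z$ is exactly uniform modulo every $I_\cT$, because one of its independent summands is.

\subsubsection*{Sharing}
For each group $g$ and each coordinate $u\in[U]$, use Lemma~\ref{lem:round} with $I=R$ to round the vector $(S\delta_{g,m}X_{m,u})_{m\in[M]}$ to an element of $R$, with error at most $\rho$. Add a fresh copy of $Z$. This gives $a_g\in R^U$ with
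\begin{equation}\label{eq:a}
\|\sigma_m(a_g)-S\delta_{g,m}X_m\|\le\tau,\qquad m\in[M].
\end{equation}
Next round $(S\delta_{g,m})_{m\in[M]}$ in the same way, and add an integer from $\{0,\ldots,NL\}$ so that the result $s_g$ lies in none of the ideals $\fp_{n,j}$. This is possible because $q>NL$, so each ideal excludes at most one choice. The element $s_g$ is public and does not depend on $X$. It satisfies
\begin{equation}\label{eq:s}
|\sigma_m(s_g)-S\delta_{g,m}|\le\tau,\qquad m\in[M].
\end{equation}
Worker $n$ receives the $GL$ points
\[
P_{n,j,g}=s_g^{-1}a_g\bmod\fp_{n,j},\qquad j\in[L],\ g\in[G].
\]

\subsubsection*{Computation}
Put $\theta=\rho\,2^{(D-1)t/G}$ and $\theta'=2^{-(D-1)t}\theta$. Then $\theta^{M-M/G}(\theta')^{M/G}=\rho^M$. Applying Lemma~\ref{lem:round} to the target $(2\theta'\delta_{g,m})_m$ gives public elements $c_g\in R$ with
\begin{equation}\label{eq:c}
\begin{aligned}
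\theta'\le\sigma_m(c_g)&\le3\theta' &&(m\in\cG_g),\\
|\sigma_m(c_g)|&\le\theta &&(m\notin\cG_g).
\end{aligned}
\end{equation}
These take the place of the interference elimination polynomials of GLCC. Worker $n$ returns, for $j\in[L]$,
\[
\widetilde Y_{n,j}=\sum_{g=1}^G c_gs_g^D\,\phi(P_{n,j,g})\bmod\fp_{n,j}.
\]
The homogenization $\Phi(x,s)=s^D\phi(x/s)$ has integer coefficients. Hence $\widetilde Y_{n,j}$ is the residue modulo $\fp_{n,j}$ of
\[
h=\sum_{g=1}^G c_g\Phi(a_g,s_g)\in R .
\]

\subsubsection*{Reconstruction}
We first bound $h$. For real arguments, $|\Phi(x,s)|\le H\max(\|x\|,|s|)^D$. Since $D2^{-t}\le1/16$, we also have
\[
(S+\tau)^D\le2S^D,\qquad (S-\tau)^D\ge S^D/2 .
\]
Let $m\in\cG_g$, and note that $\theta'S^D=2^t\theta\tau^D$. By \eqref{eq:a}--\eqref{eq:c}, the $g$-th term of $\sigma_m(h)$ has absolute value at most $6\cdot2^t\theta\tau^DH$. Each other term has absolute value at most $\theta\tau^DH$. As $G\le2^t$,
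\[
\|\sigma(h)\|\le B:=7\cdot2^t\theta\tau^DH .
\]

The master looks for $h'\in R$ with $\|\sigma(h')\|\le B$ whose residues agree with at least $K-A$ of the $K$ responses. The element $h$ qualifies. Suppose that some $h'\ne h$ also does. Then $h-h'$ lies in the prime ideals of at least $K-2A$ workers, so
\begin{equation}\label{eq:norm}
q^{(K-2A)L}\le|\Nm(h-h')|\le(2B)^M .
\end{equation}
On the other hand, $\gamma\le D$ and $t-b\le\log(DG)+4$ give
\begin{align*}
\log(2B)&=\gamma t+\log(14\rho H)+D\log\!\Big(3\rho NL\tbinom NT\Big)\\
&\qquad+\frac{DTL}{M}\log(2q)\\
&<\gamma b+\Delta+\frac{DTL}{M}\log q .
\end{align*}
By \eqref{eq:K}, it follows that $M\log(2B)<(K-2A)L\log q$, which contradicts \eqref{eq:norm}. So the master recovers $h$. For $m\in\cG_g$ it outputs
\[
\widehat Y_m=\frac{\sigma_m(h)}{\sigma_m(c_g)\,\sigma_m(s_g)^D}.
\]

It remains to check \eqref{eq:acc}. The $g$-th term of $h$ contributes exactly $\phi(\widehat X_m)$, where $\widehat X_m=\sigma_m(a_g)/\sigma_m(s_g)$. The other terms contribute at most
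\[
\frac{(G-1)\theta\tau^DH}{\theta'S^D/2}=2(G-1)2^{-t}H\le2^{-b-2}H
\]
in absolute value. By \eqref{eq:a} and \eqref{eq:s},
\[
\|\widehat X_m-X_m\|\le\varepsilon:=\frac{2\tau}{S-\tau}=\frac{2}{2^t-1},
\]
and $D\varepsilon\le\frac4{15}2^{-b}$. Therefore
\[
|\phi(\widehat X_m)-\phi(X_m)|\le\big((1+\varepsilon)^D-1\big)H\le2^{-b-1}H .
\]
The two errors sum to less than $2^{-b}H$.

\subsection{Privacy, Communication and Computation Overheads}
\subsubsection*{Privacy}
Fix $X$ and a set $\cT$ of $T$ workers. The $GU$ coordinates of $a_1,\ldots,a_G$ carry independent copies of $Z$, so they are independent and uniform modulo $I_\cT$. Each $s_g$ is a fixed unit modulo $I_\cT$. By the Chinese remainder theorem, the points sent to $\cT$ are independent and uniform, whatever $X$ is. The same then holds for smaller sets.

\subsubsection*{Load and Download}
A worker receives $GL$ points and returns $L$ elements, over fields of size at most $2q$. This completes the proof of Theorem~\ref{thm:ach}.

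\subsubsection*{Work at the Master}
Encoding adds $\binom NT$ noise terms to each coordinate. Decoding can be done by trying subsets of $K-A$ responses and solving a closest vector problem in dimension $M$ for each. For fixed $N,M,D,L$, with the public parameters precomputed, both take time polynomial in $b$, $\log H$ and $\log q$, and encoding is linear in $U$. We do not claim polynomial dependence on $M$, $T$ or $A$.

The lattice dimension can be reduced by splitting the batch into smaller batches and coding each with the same threshold, over smaller fields. In the regime of Corollary~\ref{cor}, this leaves the leading term of the load unchanged. With batches of size one, $R=\Z$ and decoding is ordinary Chinese remaindering. The number field is what allows a single evaluation to serve the whole batch, and what allows $G>1$.

\section{Proof of the Converse}\label{sec:conv}
Fix a protocol with $w\le cb$. In this section $b$ is large, and implied constants depend only on $N,M,D,c$. Put
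\[
\nu=\lceil b^{1/3}\rceil,\qquad Q=2^{\lceil Mb/(\nu-M)\rceil},\qquad W=(2\nu^3Q)^D .
\]
Then $\log Q$ and $\log W$ are $O(\nu^2)$. Every loss below is $O(\nu^2)=O(b^{2/3})$ bits.

We first use privacy to find polynomials that vanish at all points of $DT$ workers and still take many values on the dataset. We then show that each of their $D$ linear factors costs the other workers a further $Mb-O(\nu^2)$ bits.

\subsection{Linear Forms with Many Values}
For a real $M\times\nu$ matrix $\Gamma$ and an integer $k\ge0$, let
\[
\cA_k(\Gamma)=\{z\in\Z^\nu:\|z\|\le Q,\ \|\Gamma z\|\le2^{-k}\}.
\]

\begin{Lemma}\label{lem:generic}
There is a positive integer $e=O(\nu)$ with the following property. If the entries of $\Gamma$ are independent, lie in $[-1,1]$ and have densities at most $\nu$, then with probability at least $1-1/(2D)$ both of the following hold.
\begin{enumerate}
\item[(a)] For all integers $0\le k\le k'\le b$, the set $\cA_k(\Gamma)$ contains at least $2^{M(k'-k)-e}$ vectors whose images under $\Gamma$ are pairwise more than $2^{-k'}$ apart.
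\item[(b)] Some $u\in\cA_0(\Gamma)$ has $|(\Gamma u)_m|\ge2^{-e}$ for all $m$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The images of $\{0,\ldots,Q\}^\nu$ are covered by $(3\nu Q2^k)^M$ cubes of side $2^{-k}$. Taking differences within the fullest cube gives
\begin{equation}\label{eq:low}
|\cA_k(\Gamma)|\ge(3\nu)^{-M}Q^{\nu-M}2^{-Mk}.
\end{equation}

Let $n_k$ count the $z\in\Z^\nu$ with $\|z\|\le2Q$ and $\|\Gamma z\|\le2^{-k}$. A nonzero $z$ satisfies the second condition with probability at most $(2^{1-k}\nu/\|z\|)^M$. At most $2\nu(3x)^{\nu-1}$ integer vectors have norm $x$. Summing over $1\le x\le2Q$, with $\nu>M$, gives
\[
\mathbb{E}\,n_k\le1+\nu^{M+1}6^\nu Q^{\nu-M}2^{-Mk}.
\]
For $k\le b$ the second term is at least $1$, by the choice of $Q$. By Markov's inequality, with probability at least $1-1/(2D)$,
\begin{equation}\label{eq:up}
n_k\le4D(b+1)\nu^{M+1}6^\nu Q^{\nu-M}2^{-Mk}
\end{equation}
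for all $0\le k\le b$. Assume that this holds.

Let $\cC\subseteq\cA_k(\Gamma)$ be a maximal set with images pairwise more than $2^{-k'}$ apart. Maximality gives $|\cC|\,n_{k'}\ge|\cA_k(\Gamma)|$. By \eqref{eq:low} and \eqref{eq:up}, $|\cC|\ge2^{M(k'-k)}/\Lambda$, where
\[
\Lambda=4D(b+1)\nu^{M+1}6^\nu(3\nu)^M=2^{O(\nu)} .
\]
Let $e$ be the least integer with $2^e>M4^M\Lambda$. This proves (a).

For (b), take $k=0$ and $k'=b$, and note that $e\le b$. The images of $\cC$ are separated points of $[-1,1]^M$. For each $m$, at most $4^M2^{Mb-e}$ of them have $m$-th coordinate at most $2^{-e}$ in absolute value. Since $M4^M2^{Mb-e}<|\cC|$, some image has no such coordinate.
\end{proof}

\subsection{Removing the Adversaries and the Coalitions}
Fix a set $\cK$ of $\max(K-2A,0)$ workers. For any fixed dataset and encoding, if $\phi,\phi'\in\cP$ give the same responses on $\cK$, then
\begin{equation}\label{eq:conf}
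|\phi(X_m)-\phi'(X_m)|\le2^{1-b}H,\qquad m\in[M].
\end{equation}
Indeed, extend $\cK$ to $K$ workers, and split the added workers into two parts of size at most $A$. Let one part respond according to $\phi$ and the other according to $\phi'$. The resulting estimates satisfy \eqref{eq:acc} for both polynomials.

Partition $\cK$ into sets $\cT_1,\ldots,\cT_D$ of size at most $T$ and a set $\cK_0$ of size $\kappa=\max(K-DT-2A,0)$. Taking $C$ large enough, we have $U\ge D\nu^2$. Choose disjoint blocks of $\nu$ variables, indexed by $(j,i)\in[D]\times[\nu]$.

Let $Q_0=2^{\lfloor Nw/\nu\rfloor+1}$, so that $\log Q_0=O(\nu^2)$. There are more than $2^{Tw}$ linear forms in block $(j,i)$ with coefficients in $\{0,\ldots,Q_0\}$. Two of them agree at all points sent to $\cT_j$. A suitable integer multiple of their difference is a linear form $\lambda_{j,i}$ that vanishes at these points and whose largest coefficient has absolute value in $[Q_0/2,Q_0]$. We select it by a fixed rule from $\widetilde X_{\cT_j}$ alone.

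Now draw $X$ uniformly from $[-1,1]^{MU}$, and define
\[
\Gamma_j=\frac1{\nu Q_0}\big(\lambda_{j,i}(X_m)\big)_{m\in[M],\,i\in[\nu]} .
\]
By privacy, $X$ is independent of $\widetilde X_{\cT_j}$. Conditioned on $\widetilde X_{\cT_j}$, the entries of $\Gamma_j$ therefore satisfy the hypotheses of Lemma~\ref{lem:generic}. By a union bound, there is an outcome of the dataset and the encoding for which (a) and (b) hold for all of $\Gamma_1,\ldots,\Gamma_D$. Fix this outcome, and let $u_j$ be the vector in (b) for $\Gamma_j$.

A \emph{$j$-form} is an integer combination of products $\lambda_{1,i_1}\cdots\lambda_{j,i_j}$. Its \emph{weight} is the sum of the absolute values of the coefficients of this combination. For a homogeneous polynomial $\psi$ of degree $j$, define its \emph{profile}
\[
\psi^*=(\nu Q_0)^{-j}\big(\psi(X_1),\ldots,\psi(X_M)\big)\in\R^M .
\]
Profiles multiply coordinatewise. For $z\in\Z^\nu$ we write $\langle z\rangle_j=\sum_iz_i\lambda_{j,i}$, which has profile $\Gamma_jz$.

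Put $H_0=W(\nu Q_0)^D$. Since $\log H_0=O(\nu^2)$, we have $H\ge H_0$ for large enough $C$. Define
\[
\mu=\lfloor H/H_0\rfloor,\qquad b'=\lfloor b-2-\log W-De\rfloor=b-O(\nu^2).
\]

\begin{Lemma}\label{lem:sep}
Let $\psi_1,\psi_2$ be $D$-forms of weight at most $W$. If the workers in $\cK_0$ give the same responses for $\mu\psi_1$ and $\mu\psi_2$, then $\|\psi_1^*-\psi_2^*\|\le2^{-b'-De}$.
\end{Lemma}
\begin{proof}
Both $\mu\psi_1$ and $\mu\psi_2$ belong to $\cP$, and both vanish at every point sent to $\cT_1,\ldots,\cT_D$. So they give the same responses on $\cK$. By \eqref{eq:conf} and $\mu\ge H/(2H_0)$,
\[
\|\psi_1^*-\psi_2^*\|\le\frac{2^{1-b}H}{\mu(\nu Q_0)^D}\le2^{2-b}W\le2^{-b'-De}. \qedhere
\]
\end{proof}

The download bound follows at once. Let $z$ range over the set given by (a) for $\Gamma_1$, with $k=0$ and $k'=b'$. The $D$-forms $\langle z\rangle_1\langle u_2\rangle_2\cdots\langle u_D\rangle_D$ have weight at most $W$, and their profiles are pairwise more than $2^{-b'-De}$ apart. By Lemma~\ref{lem:sep}, their multiples by $\mu$ give distinct responses on $\cK_0$. Hence $\kappa d\ge Mb'-e$. In particular $\kappa>0$, so $\kappa=K-DT-2A$. This proves \eqref{eq:convd}.

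\subsection{Each Degree Costs Another $Mb$ Bits}
Let $E$ be the list of those points sent to $\cK_0$ at which, for every $j\in[D]$, some $\lambda_{j,i}$ is nonzero. Every $D$-form vanishes at the other points of $\cK_0$.

Suppose that two $j$-forms $\psi_1,\psi_2$ of weight at most $(2\nu^3Q)^j$ agree on $E$. Multiply both by $\langle u_{j+1}\rangle_{j+1}\cdots\langle u_D\rangle_D$. The results are $D$-forms of weight at most $W$ that agree at all points of $\cK_0$. Lemma~\ref{lem:sep} and (b) then give
\begin{equation}\label{eq:key}
\|\psi_1^*-\psi_2^*\|\le2^{-b'} .
\end{equation}

\begin{Lemma}\label{lem:grow}
For each $0\le j\le D$ there is a set $\cF_j$ of $j$-forms such that:
\begin{enumerate}
\item[(i)] no two members agree on $E$;
\item[(ii)] every member $\psi$ has weight at most $(2\nu^3Q)^j$ and satisfies $\|\psi^*\|\le(2\nu^2)^j$;
\item[(iii)] $\log|\cF_j|\ge jMb'-O(\nu^2)$.
\end{enumerate}
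\end{Lemma}
\begin{proof}
Take $\cF_0=\{0\}$. Let $j\ge1$ and suppose that $\cF_{j-1}$ is given. Abbreviate $\Gamma=\Gamma_j$, $\cA_k=\cA_k(\Gamma_j)$ and $\langle z\rangle=\langle z\rangle_j$.

\emph{Step 1: a basis ordered by real size.}
Choose a basis of the real span of $\cA_{b'}$ from $\cA_{b'}$. Extend it to a basis of the span of $\cA_{b'-1}$ using vectors of $\cA_{b'-1}$, and continue down to $\cA_0$. The set $\cA_0$ contains the unit vectors, so we obtain $\nu$ independent vectors $z_1,\ldots,z_\nu$. Let $k_i$ be the level at which $z_i$ was chosen. By (a) and $b-b'>e$, the set $\cA_{b'}$ has more than one element. Thus
\[
b'=k_1\ge k_2\ge\cdots\ge k_\nu\ge0 .
\]
Put $k_{\nu+1}=-1$.

Among the integer vectors in the span of $z_1,\ldots,z_i$, choose $v_i$ with the least positive coefficient of $z_i$. Reduce its other coefficients modulo $1$. Then all its coefficients lie in $[0,1]$, and $v_1,\ldots,v_i$ generate all integer vectors in that span. Consequently $v_1,\ldots,v_\nu$ generate $\Z^\nu$, and
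\begin{gather}
\|v_i\|\le\nu Q,\qquad\|\Gamma v_i\|\le\nu2^{-k_i},\label{eq:v}\\
\cA_{k_{i+1}+1}\subseteq\Z v_1+\cdots+\Z v_i\quad\text{if }k_{i+1}<k_i .\label{eq:flag}
\end{gather}

\emph{Step 2: splitting the points.}
Let $E_i$ consist of the points of $E$ at which $\langle v_1\rangle,\ldots,\langle v_{i-1}\rangle$ vanish and $\langle v_i\rangle$ does not. By the definition of $E$, these sets partition $E$. Let $\cR_i\subseteq\cF_{j-1}$ contain exactly one form for each restriction to $E_i$ that occurs in $\cF_{j-1}$. By (i) for $j-1$,
\begin{equation}\label{eq:R}
\prod_{i=1}^\nu|\cR_i|\ge|\cF_{j-1}| .
\end{equation}

\emph{Step 3: filling the gaps between levels.}
Put $f=De+\lceil\log(3(2\nu^2)^D)\rceil$, so that $f=O(\nu)$. If $k_i-f\ge k_{i+1}+1$, use (a) to choose $\cC_i\subseteq\cA_{k_{i+1}+1}$ with images pairwise more than $2^{f-k_i}$ apart. Otherwise let $\cC_i=\{0\}$. In both cases we have
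\[
\log|\cC_i|\ge M(k_i-k_{i+1}-f-1)-e .
\]
The differences $k_i-k_{i+1}$ sum to $b'+1$, so
\begin{equation}\label{eq:C}
\sum_{i=1}^\nu\log|\cC_i|\ge Mb'-O(\nu^2).
\end{equation}

\emph{Step 4: the new forms.}
Let $\pi=\langle u_1\rangle_1\cdots\langle u_{j-1}\rangle_{j-1}$, with $\pi=1$ if $j=1$. Every coordinate of $\pi^*$ has absolute value in $[2^{-De},1]$. Let $\cF_j$ consist of the forms
\begin{equation}\label{eq:psi}
\psi=\sum_{i=1}^\nu\big(\chi_i\langle v_i\rangle+\pi\langle y_i\rangle\big),\qquad\chi_i\in\cR_i,\ y_i\in\cC_i .
\end{equation}
By \eqref{eq:v} and the induction hypothesis, the weight of $\psi$ is at most
\[
\nu\big((2\nu^3Q)^{j-1}\nu^2Q+(\nu Q)^j\big)\le(2\nu^3Q)^j .
\]
Likewise $\|\psi^*\|\le\nu\big((2\nu^2)^{j-1}\nu+1\big)\le(2\nu^2)^j$. This is (ii).

We claim that different choices in \eqref{eq:psi} give forms that differ on $E$. This proves (i), and together with \eqref{eq:R} and \eqref{eq:C} it proves (iii).

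Suppose that two different choices give forms $\psi,\psi'$ that agree on $E$. Let $i$ be the largest index with $(\chi_i,y_i)\ne(\chi_i',y_i')$. Then
\begin{multline}\label{eq:diff}
\psi-\psi'=\pi\langle y_i-y_i'\rangle+\sum_{l\le i}(\chi_l-\chi_l')\langle v_l\rangle\\
+\sum_{l<i}\pi\langle y_l-y_l'\rangle .
\end{multline}

Assume first that $y_i\ne y_i'$. By the choice of $f$, the profile of the first term has norm more than $3(2\nu^2)^D2^{-k_i}$. For $l\le i$ we have $\|\Gamma v_l\|\le\nu2^{-k_i}$. For $l<i$ we have $\|\Gamma y_l\|,\|\Gamma y_l'\|\le2^{-k_i}$, because $k_{l+1}\ge k_i$. So the profile of the two sums has norm at most $2(2\nu^2)^D2^{-k_i}$. It follows that $\|\psi^*-(\psi')^*\|>2^{-k_i}\ge2^{-b'}$, contradicting \eqref{eq:key}.

Hence $y_i=y_i'$ and $\chi_i\ne\chi_i'$. By the choice of $\cR_i$, some point $P\in E_i$ has $\chi_i(P)\ne\chi_i'(P)$. For $l<i$, the form $\langle v_l\rangle$ vanishes at $P$. By \eqref{eq:flag}, so do $\langle y_l\rangle$ and $\langle y_l'\rangle$. Thus \eqref{eq:diff} reduces to
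\[
\psi(P)-\psi'(P)=\big(\chi_i(P)-\chi_i'(P)\big)\,\langle v_i\rangle(P).
\]
The right side is a product of two nonzero elements of the field $\F_P$. So $\psi$ and $\psi'$ differ at $P$, again a contradiction.
\end{proof}

The values of a polynomial on $E$ range over a set of size at most $2^{\kappa w}$. Lemma~\ref{lem:grow} with $j=D$ therefore gives
\[
\kappa w\ge\log|\cF_D|\ge DMb-O(b^{2/3}).
\]
This is \eqref{eq:convw}, and the proof of Theorem~\ref{thm:conv} is complete.

\section{Conclusion}\label{sec:end}
For real data and $b$-bit accuracy, the large field that prevents overflow can also carry the redundancy for stragglers and adversaries. NFCC codes use this to reach the recovery threshold $M+DT+2A$ with one evaluation per worker, over fields of $Db$ bits plus a term independent of $b$. In the regime of Corollary~\ref{cor}, their load is asymptotically optimal among protocols that evaluate the polynomial over finite fields.

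Three questions remain open. The converse uses the absence of zero divisors, so it does not cover rings such as $\Z/2^k\Z$. The exact tradeoff between load and download is not determined. Finally, a smaller additive term $\Delta$ and faster decoding for large batches would be needed to bring the gain to the low precisions used in current experiments.

\end{document}
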